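# Doubling the Weak-to-Strong Window in Two-Layer Networks via Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained by gradient flow on the labels of a narrow teacher beats that teacher only during a window of stopping times. For a ReLU teacher with $m=d^\alpha$ random features and a harmonic target of degree $k$, Oliveira and Paquette (2026) find, under a Gaussian universality assumption, that the window consists of the stopping degrees $k\le\gamma<\alpha$. We ask whether its end is set by the teacher's width or by the randomness of its features. For even $k$ and non-integer $\alpha>k$, we prove that pretraining the first layer on the family of degree-$k$ targets doubles the window, to $k\le\gamma<2\alpha-k$, and that no comparably accurate teacher of that width has a longer one. We also determine, with sharp constants, the least teacher error and the least student error at every time. One teacher, built from BCH codes, attains both throughout the window. Its student's error falls below the fifth power of its own. No universality assumption is used.

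## 1 Introduction

For how long can a small network hide its mistakes from a student that is trying to copy it? *Weak-to-strong generalization* (WTS; Burns et al., 2024) occurs when a student outperforms the teacher that labeled its data. In the two-layer model of Medvedev et al. (2025) the advantage is temporary. Gradient flow copies the teacher one harmonic degree at a time, and eventually it copies the errors too.

Oliveira and Paquette (2026), cited below as [OP], computed the phase diagram of this model from deterministic equivalents. With $m=d^\alpha$ independent random features and a target of degree $k<\alpha$, a student stopped at degree $\gamma$ improves polynomially exactly when $k\le\gamma<\alpha$. They explain the right endpoint as a capacity edge: there are about $m$ harmonics of degree $\alpha$, and the teacher's residual lies near that degree.

This explanation refers only to the width, so one might expect it to apply to any good first layer. We show that it does not. We let the first layer be arbitrary, provided it is fixed before the target is revealed. This includes a teacher that is pretrained on a family of tasks and then fitted to one of them. Pretraining lowers the teacher's error by at most a constant factor, but it moves that error to degrees above $2\alpha-k$.

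**Our contributions.**

- **A lower bound for every teacher.** We bound the student error from below at every time, for arbitrary neurons and arbitrary output weights. The bound rules out WTS beyond $\gamma=2\alpha-k$ for every teacher as accurate as random features (Theorem 1, Section 3).
- **The optimal teacher.** A teacher built from BCH codes matches the bound, including its constant. This gives the exact asymptotic error of the best first layer of width $m$, and the best possible improvement exponent at each stop. At $\gamma=k$ that exponent exceeds five (Theorem 2, Section 4).
- **Pretraining doubles the window.** Every nearly optimal teacher has the window $k\le\gamma<2\alpha-k$, although its training objective does not involve the student. We also compute the fraction of its error that is copied at each later stop (Theorem 3, Section 5).
- **Other activations.** The same threshold holds for tanh and the logistic sigmoid with targets of odd degree (Theorem 4, Section 5.1).

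**Related work.** The closest work is [OP]. Other analyses of random feature teachers also draw the features independently (Medvedev et al., 2025; Wu et al., 2026; Zeinalpour and Najafi, 2026). Ildiz et al. (2025) optimize the teacher in linear regression, and Li and Cai (2026) compare supervisors by what the student inherits from them. Yao et al. (2026) study pretraining of the student. Here the optimization is over the neurons of a nonlinear teacher.

In approximation theory, Ghorbani et al. (2021) and Hsu et al. (2021) determine the width at which random features begin to approximate a target. Mao and Xu (2025) prove lower bounds for separated neurons in fixed dimension. We know of no earlier sharp asymptotics for the best first layer at polynomial width.

Our lower bound adapts the trace–rank argument of Welch (1974), which Vybíral (2020) extended to quadrature with arbitrary weights. That equality in such a bound forces a design property is a principle familiar from Delsarte et al. (1977). Thinning cubature rules with BCH codes is due to Victoir (2004) and Kuperberg (2006). Signed rules of degree $2h$ with $O(d^h)$ nodes are known (Hinrichs and Novak, 2007; Dillon, 2025). We additionally need nearly orthogonal nodes and a nearly minimal sum of squared weights, which we obtain by combining the thinning with Richardson extrapolation.

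**Notation.** Limits are taken as $d\to\infty$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $k,\alpha,\gamma$, but not on the teacher or the time. The symbol $\widetilde\Theta$ also hides powers of $\log d$. The constant $\delta=\delta(k,\alpha)>0$ may decrease from line to line.

## 2 Problem setup

Inputs are uniform on $\mathbb S^{d-1}$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, with dimension $N_j$ and projector $\Pi_j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$.

For a unit vector $u$, the neuron is $\phi_u(x)=(\sqrt d\,\langle u,x\rangle)_+$. The factor $\sqrt d$ only rescales time. The Funk–Hecke formula gives $\langle\phi_u,f\rangle=\sigma_jf(u)$ for $f\in\mathcal H_j$. Put $\theta_j=N_j\sigma_j^2$, and let $c_j$ be the normalized Hermite coefficients of ReLU. With $r=\langle u,v\rangle$,
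$$
\langle\phi_u,\phi_v\rangle=\sum_j\theta_jP_j(r)=\sum_jc_j^2r^j. \tag{2.1}
$$
The second expansion holds in every dimension, because homogeneity lets us replace the input by a standard Gaussian.

We use the following standard facts (Bach, 2017, Appendix D; [OP], Appendices C and F):

- Both $\sigma_j$ and $c_j$ vanish exactly at odd $j\ge3$, and $c_j^2\asymp j^{-5/2}$ along even $j\ge2$.
- For fixed $j$, $\theta_j\to c_j^2$. Hence $\sigma_j^2\asymp d^{-j}$ when $c_j\neq0$.
- Along even $j$, $|\sigma_{j+2}/\sigma_j|=|j-1|/(j+d+1)<1$.

Fix an even $k\ge2$ and $\alpha>k$, and let $m=\lfloor d^\alpha\rfloor$. The target $f$ is uniform on the unit sphere of $\mathcal H_k$.

**Teacher.** A teacher consists of unit vectors $u_1,\dots,u_m$ that do not depend on $f$, and square-integrable output weights $a_i(f)$. Its predictor and error are
$$
g_f=\sum_{i=1}^ma_i(f)\phi_{u_i},\qquad \mathcal L_{\rm TE}=\mathbb E_f\|g_f-f\|^2.
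$$
Let $\mathcal L^\star$ be the infimum of $\mathcal L_{\rm TE}$ over all teachers. The *random* teacher of [OP] has independent uniform $u_i$ and least-squares output weights. We call a teacher *pretrained* if it has least-squares output weights and its first layer achieves $\mathcal L_{\rm TE}\le(1+d^{-c})\mathcal L^\star$ for some fixed $c>0$.

When the weights are linear in $f$, as least-squares weights are, the average over targets has a second reading. Apply a uniformly random rotation to the teacher. By Schur's lemma, the expected error for each fixed unit target then equals the average above.

**Student.** As in [OP], the student is infinitely wide, starts at zero, and runs population gradient flow on the labels $g_f$. With $\varphi_j(t)=1-e^{-\sigma_j^2t}$, its error is
$$
\mathcal L_{\rm ST}(t)=\mathbb E_f\Big\|\sum_j\varphi_j(t)\Pi_jg_f-f\Big\|^2,\qquad \mathcal L_{\rm ST}(\infty)=\mathcal L_{\rm TE}.
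$$
For an even stopping degree $\gamma\ge k$, set $T_\gamma=3\alpha\log d/\sigma_\gamma^2$. This is the stopping time of [OP] up to a constant factor. Following their convention, WTS occurs at $\gamma$ if $\mathcal L_{\rm ST}(T_\gamma)/\mathcal L_{\rm TE}$ is bounded by a negative power of $d$.

## 3 A lower bound for every teacher

Define the teacher's signal strength and its residual energies by
$$
\beta=\mathbb E_f\langle g_f,f\rangle,\qquad V_j=\mathbb E_f\|\Pi_j(g_f-\beta f)\|^2.
$$
Since $\mathbb E_f\langle g_f-\beta f,f\rangle=0$, we have the exact decomposition
$$
\mathcal L_{\rm ST}(t)=\big(1-\beta\varphi_k(t)\big)^2+\sum_j\varphi_j(t)^2V_j. \tag{3.1}
$$
This is the counterpart of the bias–variance formula of [OP]. The window closes at the first degree that carries a constant fraction of $\sum_jV_j$.

Our results are expressed through
$$
h=\lfloor\alpha\rfloor,\qquad J=2h+2-k,\qquad \Lambda=\frac1{m\sigma_k^2}\asymp d^{k-\alpha},\qquad W(t)=\Lambda\sum_{j\ge J}c_j^2\varphi_j(t)^2.
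$$
Here $J$ is the first even degree above $2\alpha-k$, and $\Lambda$ is the order of the random teacher's error in [OP].

**Theorem 1 (General lower bound).** For large $d$, every teacher of width $m$ and every $t\in(0,\infty]$ satisfy
$$
\mathcal L_{\rm ST}(t)\ge(1-d^{-\delta})\,\frac{W(t)}{\varphi_k(t)^2}. \tag{3.2}
$$
In particular, $\mathcal L_{\rm ST}(T_\gamma)\gtrsim\Lambda$ for every even $\gamma>2\alpha-k$, and $\inf_t\mathcal L_{\rm ST}(t)\gtrsim\Lambda d^{-2(J-k)}$.

The proof is in Appendix B. It treats the target as $k$ additional tensor indices. The degree-$j$ part of the teacher then becomes a tensor of order $j+k$, which flattens to a square matrix of side about $d^{(j+k)/2}$ and rank at most $m$. A teacher without residual would make this matrix have rank comparable to its side. That is impossible once $(j+k)/2>\alpha$.

## 4 The optimal teacher

Random features leave a substantial residual in every even degree above $\alpha$. The next result shows that all of it below degree $J$ can be removed, without increasing the residual above.

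**Theorem 2 (The coded teacher).** Let $\alpha$ be a non-integer. For large $d$ there is a teacher of width $m$, with weights linear in $f$, such that $\Pi_j(g_f-f)=0$ for every target and every $j<J$. Uniformly in $t\in[0,\infty]$, it satisfies
$$
\mathcal L_{\rm ST}(t)=e^{-2\sigma_k^2t}+\big(1+O(d^{-\delta})\big)W(t). \tag{4.1}
$$
Consequently,
$$
\mathcal L^\star=\big(1+O(d^{-\delta})\big)\,\Lambda\sum_{j>2\alpha-k}c_j^2. \tag{4.2}
$$

The proof is in Appendix C. The first layer can be sampled in polynomial time, and it does not depend on $k$. For any given $t$, dividing the output weights by $\varphi_k(t)$ attains (3.2) up to a factor $1+O(d^{-\delta})$.

**The value of pretraining.** For non-integer $\alpha$, the deterministic equivalent of [OP] for the random teacher is asymptotic to $\Lambda\sum_{j>\alpha}c_j^2$. Formula (4.2) changes only the lower limit of the sum. For $k=2$ and $3<\alpha<4$, the ratio of the two errors is $(12\pi-37)/(12\pi-36)\approx0.41$. As $\alpha\to\infty$ the ratio tends to $2^{-3/2}$.

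**The best improvement exponent.** For even $\gamma$ with $k\le\gamma<J$, (4.1) gives
$$
\mathcal L_{\rm ST}(T_\gamma)=\widetilde\Theta\big(\mathcal L_{\rm TE}^{\,\rho}\big),\qquad \rho=1+\frac{2(J-\gamma)}{\alpha-k}.
$$
By Theorem 1, no teacher with $\mathcal L_{\rm TE}\lesssim\Lambda$ has a larger exponent. This is the nonquadratic exponent $1+2(\alpha-\gamma)/(\alpha-k)$ of [OP], with the edge moved from $\alpha$ to $J$. At $\gamma=k$ it equals $1+4(h+1-k)/(\alpha-k)>5$.

This does not conflict with the quadratic lower bound of Medvedev et al. (2025). Exact least-squares weights have $\beta=1-\mathcal L_{\rm TE}$, so the first term of (3.1) is at least $\mathcal L_{\rm TE}^2$. The coded weights have $\beta=1$, at a relative cost of $O(d^{-\delta})$ in the teacher's error.

## 5 Pretrained teachers and the phase diagram

The coded teacher was designed to have a long window. The next theorem shows that accuracy alone forces the same window.

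**Theorem 3 (The doubled window).** Let $\alpha$ be a non-integer, and consider any teacher with $\mathcal L_{\rm TE}\le(1+\eta)\mathcal L^\star$, where $0\le\eta\le1$. For each fixed even $\gamma\ge k$,
$$
\frac{\mathcal L_{\rm ST}(T_\gamma)}{\mathcal L_{\rm TE}}=\frac{\sum_{2\alpha-k<j\le\gamma}c_j^2}{\sum_{j>2\alpha-k}c_j^2}+O(\eta+d^{-\delta}). \tag{5.1}
$$
In particular, a pretrained teacher has WTS at $\gamma$ if and only if $\gamma<2\alpha-k$.

The proof is in Appendix D. The coded first layer with least-squares weights is an explicit pretrained teacher. It follows the two-step procedure of [OP] exactly, with only the law of the first layer changed.

| Stopping degree | Random teacher ([OP]) | Pretrained teacher | Coded teacher |
|---|---|---|---|
| $k\le\gamma\le\frac{\alpha+k}2$ | $d^{-(\alpha-k)}$ | $O(d^{-c})$ | $d^{-2(J-\gamma)}$ |
| $\frac{\alpha+k}2<\gamma<\alpha$ | $d^{-2(\alpha-\gamma)}$ | $O(d^{-c})$ | $d^{-2(J-\gamma)}$ |
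| $\alpha<\gamma<2\alpha-k$ | $1$ | $O(d^{-c})$ | $d^{-2(J-\gamma)}$ |
| $\gamma>2\alpha-k$ | $1$ | $1$ | $1$ |

**Table 1: Stopping-time phases.** The order of $\mathcal L_{\rm ST}(T_\gamma)/\mathcal L_{\rm TE}$ up to logarithms, with $c>0$ a constant. The random teacher's entries are deterministic equivalents. All three teachers have error of order $d^{k-\alpha}$.

**Remark 1 (Integer $\alpha$).** Theorem 1 also covers integer $\alpha$. In that case, Appendix C with $h=\alpha-1$ gives a teacher with error $\widetilde\Theta(\Lambda)$ and no residual below degree $2\alpha-k$. It has WTS at every even $\gamma\in[k,2\alpha-k)$. So the longest possible window is determined except at its endpoint.

### 5.1 The role of the activation

Replace ReLU by a measurable $\sigma$ with $|\sigma(r)|\le Ce^{C|r|}$, and redefine $\sigma_j,\theta_j,c_j$ accordingly.

**Theorem 4 (Other activations).** Let $k\ge1$ have either parity, and let $\alpha>k$ be a non-integer. Suppose that $\sigma(r)-(-1)^k\sigma(-r)$ is affine, and that $c_j\ne0$ for every $j\equiv k\pmod2$. Then (4.2) holds with $o(1)$ in place of its error term. So does (5.1), for every teacher with $\mathcal L_{\rm TE}/\mathcal L^\star\to1$ and every fixed $\gamma\ge k$ of the same parity as $k$.

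The proof is in Appendix E. By the examples in Appendix F of [OP], the hypotheses hold for tanh, erf and the logistic sigmoid when $k$ is odd. This includes linear targets.

## 6 Conclusions and further discussion

The edge at $\gamma=\alpha$ comes from drawing the neurons independently. The limit imposed by width is $\gamma=2\alpha-k$, and every nearly optimal first layer reaches it. Up to rounding of the degree, the student can train until time $m^2/N_k$ instead of $m$. Two teachers of the same width and comparable accuracy can therefore behave very differently as supervisors.

Several questions remain. We do not show that gradient descent on the first layer finds a pretrained teacher. Theorem 3 excludes integer $\alpha$, and it does not identify the exact improvement exponent for least-squares weights inside the window. Our bounds also do not cover a first layer adapted to a single target, or a student of finite width.

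# Supplementary material

## A Harmonic estimates

Define $w_{jl}$ by $r^j=\sum_{l\le j}w_{jl}P_l(r)$.

**Lemma 1.**

1. The $w_{jl}$ are nonnegative, sum to one over $l$, and vanish unless $l\equiv j\pmod 2$. Moreover, $1-w_{jj}\le j^2/d$.
2. Uniformly in $j\ge J$, $w_{jk}\lesssim N_kd^{-h-1}$.
3. For fixed $n$, uniformly in $j\ge n$ and $|r|\le1$, $|P_j(r)|\lesssim(|r|+d^{-1/2})^n$.
4. For ReLU, $\theta_l=\sum_jc_j^2w_{jl}$, and
$$
\sum_l\sum_{j>l}c_j^2w_{jl}\lesssim d^{-3/4},\qquad \sum_l|\theta_l-c_l^2|\lesssim d^{-3/4}.
$$

*Proof.* (1) Iterate the recurrence
$$
rP_l=\frac{l+d-2}{2l+d-2}P_{l+1}+\frac{l}{2l+d-2}P_{l-1}.
$$
Its coefficients are nonnegative and sum to one. It also gives $1-w_{jj}\le\sum_{l<j}l/d$.

(2) Let $r$ be a coordinate of a uniform point on the sphere. Then $\mathbb EP_k(r)^2=1/N_k$ and $\mathbb Er^{2J}\lesssim d^{-J}$. By Cauchy–Schwarz,
$$
w_{jk}=N_k\,\mathbb E[r^jP_k(r)]\le N_k^{1/2}(\mathbb Er^{2J})^{1/2}\lesssim d^{(k-J)/2}=d^{k-h-1}.
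$$

(3) Laplace's formula reads $P_j(r)=\mathbb E(r+\mathrm i\sqrt{1-r^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most $\min(1,|r|+|\zeta|)$. Hence $|P_j(r)|\le\mathbb E(|r|+|\zeta|)^n$.

(4) The identity follows by comparing the two expansions in (2.1). By item 1, the double sum equals
$$
\sum_jc_j^2(1-w_{jj})\lesssim\sum_{j\ge1}j^{-5/2}\min(1,j^2/d)\lesssim d^{-3/4}.
$$
The last bound follows from $\theta_l-c_l^2=\sum_{j>l}c_j^2w_{jl}-c_l^2(1-w_{ll})$. ∎

## B Proof of the lower bound

**Lemma 2 (Rank inequality).** There is $\varepsilon=O(d^{\alpha-h-1})$ such that, for every teacher and every $j\ge J$ with $j\equiv k\pmod2$,
$$
\sum_{l\le j,\ l\equiv k}w_{jl}\frac{V_l}{\theta_l}\ \ge\ (1-\varepsilon)\beta^2\Lambda. \tag{B.1}
$$

*Proof.* Let $A_{ii'}=\mathbb E_f[a_ia_{i'}]$. For a polynomial $p$, set
$$
\mathcal E[p]=\sum_{i,i'}A_{ii'}\,p(\langle u_i,u_{i'}\rangle).
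$$
The addition theorem gives $\mathbb E_f\|\Pi_lg_f\|^2=\theta_l\mathcal E[P_l]$. The left side equals $V_l$ for $l\neq k$, and $V_k+\beta^2$ for $l=k$. Therefore
$$
\mathcal E[r^j]=\sum_{l\le j,\ l\equiv k}w_{jl}\frac{V_l}{\theta_l}+\frac{w_{jk}\beta^2}{\theta_k}. \tag{B.2}
$$

Write $j=k+2n$. Regard $a_i$ and $y_i:f\mapsto f(u_i)$ as vectors in $L^2$ of the law of $f$. The addition theorem also gives $\langle y_i,y_{i'}\rangle=P_k(\langle u_i,u_{i'}\rangle)$. Consider the operator
$$
M=\sum_{i=1}^m\big(a_i\otimes u_i^{\otimes n}\big)\big(y_i\otimes u_i^{\otimes n}\big)^*.
$$
It has rank at most $m$, and
$$
\operatorname{tr}M=\sum_i\mathbb E_f[a_i(f)f(u_i)]=\frac{\beta}{\sigma_k},\qquad \|M\|_{\rm HS}^2=\mathcal E[r^{2n}P_k].
$$
Since $(\operatorname{tr}M)^2\le m\|M\|_{\rm HS}^2$, we get $\mathcal E[r^{2n}P_k]\ge\beta^2\Lambda$.

Every $\mathcal E[r^{2n}P_l]$ is nonnegative by the Schur product theorem. Expanding the factor $r^k$ of $r^j$ thus gives
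$$
\mathcal E[r^j]\ge w_{kk}\,\mathcal E[r^{2n}P_k]\ge(1-k^2/d)\beta^2\Lambda.
$$
By Lemma 1(2), $w_{jk}/\theta_k=m\Lambda w_{jk}/N_k\lesssim\Lambda d^{\alpha-h-1}$. Substituting into (B.2) proves (B.1). ∎

*Proof of Theorem 1.* Multiply (B.1) by $c_j^2\varphi_j^2$ and sum over even $j\ge J$. We have $\varphi_j\le\varphi_l$ for even $l\le j$, and $\sum_jc_j^2w_{jl}=\theta_l$. Hence
$$
\sum_l\varphi_l^2V_l\ge(1-\varepsilon)\beta^2W(t).
$$
Put $D=(1-\varepsilon)W(t)/\varphi_k^2$ and $y=\beta\varphi_k$. By (3.1),
$$
\mathcal L_{\rm ST}(t)\ge(1-y)^2+Dy^2\ge\frac D{1+D}.
$$
Since $\varphi_j\le\varphi_k$ for $j\ge J$, we have $D\lesssim\Lambda$. This proves (3.2).

If $\gamma>2\alpha-k$ is even, then $\gamma\ge J$ and $\varphi_J(T_\gamma)\to1$, which gives the first consequence. Concavity of $x\mapsto1-e^{-x}$ gives $\varphi_J/\varphi_k\ge\sigma_J^2/\sigma_k^2\asymp d^{-(J-k)}$ at every positive time, which gives the second. ∎

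## C The coded teacher

### C.1 An exact cubature rule with nearly minimal weights

**Lemma 3.** Let $h\ge1$ be an integer with $h<\alpha\le h+1$. For large $d$, there are at most $m-2d$ unit vectors $u_i$ and real weights $v_i$ such that:

1. $\sum_iv_ip(u_i)$ equals the spherical mean of $p$, for every even polynomial $p$ of degree at most $2h$;
2. $|\langle u_i,u_{i'}\rangle|\lesssim d^{-1/2}\log d$ for $i\ne i'$;
3. $m\sum_iv_i^2=1+O(d^{-\delta})$.

*Proof.* Let $S=\lceil d^{(\alpha-h)/(h+1)}\rceil$, and let $q$ be the power of two with $Sd<q\le2Sd$. Then $m/q^h\asymp S$.

*Step 1: the code.* For $s\in\mathbb F_q^h$ and $\xi\in\mathbb F_q^\times$, set
$$
\chi_s(\xi)=(-1)^{\operatorname{Tr}(s_1\xi+s_2\xi^3+\dots+s_h\xi^{2h-1})}.
$$
Note that $\chi_s\chi_{s'}=\chi_{s+s'}$. We need two classical properties of this dual BCH code.

First, for uniform $s$, any $2h$ of the signs $\chi_s(\xi)$ are independent and unbiased (Alon et al., 1986). Indeed, the product over a nonempty set $X$ with $|X|\le 2h$ has mean zero unless $\sum_{\xi\in X}\xi^n=0$ for all odd $n<2h$. Squaring would extend these equations to all $1\le n\le2h$, contradicting the invertibility of a Vandermonde matrix.

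Second, for $s\ne0$ the mean of $\chi_s$ over $\mathbb F_q^\times$ is $O(q^{-1/2})$. This follows from the bound of Carlitz and Uchiyama (1957): if $F\in\mathbb F_q[\xi]$ has odd degree $n$, then $|\sum_{\xi\in\mathbb F_q}(-1)^{\operatorname{Tr}F(\xi)}|\le(n-1)\sqrt q$.

*Step 2: blocks.* For $1\le b\le S$, choose a uniformly random injection $(\mu,\nu)\mapsto\xi_{\mu\nu}$ from $[d]\times[b]$ into $\mathbb F_q^\times$, and independent uniform signs $\epsilon_{\mu\nu}$. A *$b$-block* consists of the $q^h$ points $z_s\in\mathbb R^d$ with coordinates
$$
(z_s)_\mu=\frac1{\sqrt{bd}}\sum_{\nu=1}^b\epsilon_{\mu\nu}\chi_s(\xi_{\mu\nu}).
$$
Let $p$ have degree at most $2h$. By Step 1, its average over any $b$-block equals $\mathbb Ep(Z_b)$, where $Z_b$ is defined by the same formula with fully independent signs.

The coordinates of $Z_b$ are independent and symmetric, and their cumulants of order $2n$ are proportional to $b^{1-n}$. By the moment–cumulant formula, $\mathbb Ep(Z_b)$ is a polynomial in $1/b$ of degree at most $h-1$. Its constant term comes from the pairings, so it equals $\mathbb Ep(Z)$ with $Z\sim\mathcal N(0,I/d)$.

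*Step 3: extrapolation.* Let $B=\{1,\dots,h-1\}\cup\{S\}$. Lagrange extrapolation to $1/b=0$ gives
$$
\mathbb Ep(Z)=\sum_{b\in B}\lambda_b\,\mathbb Ep(Z_b),\qquad \lambda_b=\prod_{b'\in B\setminus\{b\}}\frac b{b-b'}.
$$
Here $\lambda_S=1+O(1/S)$, and $\lambda_b=O(1/S)$ for $b<h$.

Put $R=\lfloor m/q^h\rfloor-h$. Take $R$ $S$-blocks, giving each point the weight $\lambda_S/(Rq^h)$. For each $b<h$, take one $b$-block, giving each point the weight $\lambda_b/q^h$. Draw all blocks independently, and call the resulting points and weights $z_i$ and $\omega_i$.

There are at most $m-q^h\le m-2d$ points. They satisfy $\sum_i\omega_ip(z_i)=\mathbb Ep(Z)$ whenever $\deg p\le2h$, and
$$
\sum_i\omega_i^2=\frac{\lambda_S^2}{Rq^h}+O\Big(\frac1{S^2q^h}\Big)=\frac{1+O(1/S)}m. \tag{C.1}
$$

*Step 4: inner products.* We claim that, with probability tending to one,
$$
\max_{i,i'}\big|\langle z_i,z_{i'}\rangle-\mathbf 1\{i=i'\}\big|\lesssim d^{-1/2}\log d. \tag{C.2}
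$$
Within one $b$-block,
$$
\langle z_s,z_{s'}\rangle=\frac1{bd}\sum_{\mu,\nu}\chi_{s+s'}(\xi_{\mu\nu})+\frac1{bd}\sum_\mu\sum_{\nu\ne\nu'}\epsilon_{\mu\nu}\epsilon_{\mu\nu'}\chi_s(\xi_{\mu\nu})\chi_{s'}(\xi_{\mu\nu'}).
$$
The first term equals one if $s=s'$. Otherwise it is the mean of $bd$ signs sampled without replacement from a population with mean $O(q^{-1/2})$. By Hoeffding (1963), it deviates from that mean by more than $x$ with probability at most $2e^{-dx^2/2}$.

Given the injection, the second term is a centered multilinear quadratic polynomial $Y$ in independent signs, with $\mathbb EY^2\le2/d$. The same is true of the whole inner product of two points in different blocks. The inequality $\|Y\|_{L^n}\le(n-1)\|Y\|_{L^2}$ for $n\ge2$ (Bonami, 1970) gives
$$
\mathbb P\big(|Y|>en\sqrt{2/d}\big)\le e^{-n}.
$$
Take $x=d^{-1/2}\log d$ and $n=(2\alpha+1)\log d$. A union bound over at most $m^2$ pairs proves (C.2).

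*Step 5: projection to the sphere.* Fix an outcome satisfying (C.2), and set
$$
u_i=\frac{z_i}{|z_i|},\qquad v_i=\omega_i\frac{|z_i|^{2h}}{\mathbb E|Z|^{2h}}.
$$
An even polynomial of degree at most $2h$ agrees on the sphere with a homogeneous polynomial $p$ of degree $2h$. For such $p$, we have $\sum_iv_ip(u_i)=\mathbb Ep(Z)/\mathbb E|Z|^{2h}$, which is its spherical mean. This proves item 1. Items 2 and 3 follow from (C.1), (C.2) and $\mathbb E|Z|^{2h}=1+O(1/d)$. ∎

### C.2 Proof of Theorem 2

Apply Lemma 3 with $h=\lfloor\alpha\rfloor\ge k$, and put
$$
g_f^0=\frac1{\sigma_k}\sum_iv_if(u_i)\phi_{u_i},\qquad g_f=g_f^0-\Pi_1g_f^0.
$$
The linear function $\Pi_1g_f^0$ is represented exactly by the $2d$ neurons $\phi_{\pm e_\mu}$, since $\phi_{e_\mu}-\phi_{-e_\mu}=\sqrt d\,x_\mu$. After padding with unused neurons, $g_f$ is a teacher of width $m$.

*Degrees below $J$.* Let $j\le2h-k$ be even and $e\in\mathcal H_j$. The product $fe$ is an even polynomial of degree at most $2h$, so
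$$
\langle g_f,e\rangle=\frac{\sigma_j}{\sigma_k}\sum_iv_if(u_i)e(u_i)=\frac{\sigma_j}{\sigma_k}\langle f,e\rangle=\langle f,e\rangle.
$$
This range of $j$ includes $k$. The teacher has no components of odd degree. Hence $\Pi_j(g_f-f)=0$ for all $j<J$, and $\beta=1$.

*Degrees $j\ge J$.* With $r_{ii'}=\langle u_i,u_{i'}\rangle$,
$$
V_j=\theta_j\Lambda\, m\sum_{i,i'}v_iv_{i'}P_k(r_{ii'})P_j(r_{ii'}).
$$
After multiplication by $m$, the diagonal terms sum to $1+O(d^{-\delta})$. Cauchy–Schwarz gives $(\sum_i|v_i|)^2\le m\sum_iv_i^2\lesssim1$. By Lemmas 1(3) and 3(2), the off-diagonal terms therefore contribute at most a constant times
$$
m\,(d^{-1/2}\log d)^{k+J}\le d^{\alpha-h-1}(\log d)^{2h+2}.
$$
Thus $V_j=(1+O(d^{-\delta}))\Lambda\theta_j$, uniformly in $j\ge J$.

By Lemma 1(4),
$$
\Lambda\sum_{j\ge J}\varphi_j^2|\theta_j-c_j^2|\lesssim d^{-3/4}\Lambda\varphi_J^2\lesssim d^{-3/4}W(t).
$$
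Substituting into (3.1) proves (4.1). Taking $t=\infty$ in (4.1) and in Theorem 1 proves (4.2). ∎

## D Proof for pretrained teachers

*Proof of Theorem 3.* Write $\tau=\eta+d^{-\delta}$. Split $\sum_{j\ge J}c_j^2=C_1+C_2$, where $C_1$ collects the degrees $j\le\gamma$ and $C_2$ the degrees $j>\gamma$. By (3.1) and (4.2),
$$
(1-\beta)^2+\sum_lV_l=\mathcal L_{\rm TE}=\Lambda\big(C_1+C_2+O(\tau)\big). \tag{D.1}
$$
In particular, $\beta=1+O(\sqrt\Lambda)$ and $\sum_lV_l\lesssim\Lambda$.

Multiply (B.1) by $c_j^2$ and sum over even $j$ with $J\le j\le\gamma$. Only degrees $l\le\gamma$ appear, and by Lemma 1(4) each $V_l$ has coefficient at most one. Hence
$$
\sum_{l\le\gamma}V_l\ge\Lambda\big(C_1-O(\tau)\big).
$$
Now sum over the remaining even $j\ge J$. The coefficient of $V_l$ is again at most one. For even $l\le\gamma$ it is $O(d^{-3/4})$, by Lemma 1(4) and $\theta_l\asymp1$. Hence
$$
\sum_{l>\gamma}V_l\ge\Lambda\big(C_2-O(\tau)\big).
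$$
These two lower bounds account for all of (D.1) up to $O(\tau\Lambda)$. It follows that
$$
(1-\beta)^2=O(\tau\Lambda),\qquad \sum_{l\le\gamma}V_l=\Lambda\big(C_1+O(\tau)\big).
$$

At time $T_\gamma$, we have $\varphi_l=1-O(d^{-3\alpha})$ for all $l\le\gamma$ with $\sigma_l\ne0$, and $\varphi_l\lesssim d^{-2}\log d$ for all $l>\gamma$. So (3.1) gives $\mathcal L_{\rm ST}(T_\gamma)=\Lambda(C_1+O(\tau))$. Dividing by (D.1) proves (5.1). The sum $C_1$ vanishes exactly when $\gamma<2\alpha-k$. ∎

## E Other activations

*Proof of Theorem 4.* Under the growth condition, $\theta_j\to c_j^2$ for each fixed $j$, and $\sum_j\theta_j\to\sum_jc_j^2<\infty$ ([OP], Appendix F).

*Upper bound.* The part of any network with parity opposite to $k$ is linear if $k$ is even, and constant if $k$ is odd. If this part is nonzero, it can be subtracted using the neurons $\phi_{\pm e_\mu}$. The computation of the $V_j$ in Appendix C.2 then applies to all degrees $j\equiv k\pmod 2$. It gives a teacher with error
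$$
(1+o(1))\,\Lambda\sum_{j\ge J}\theta_j=(1+o(1))\,\Lambda\sum_{j\ge J}c_j^2.
$$

*Lower bound.* Consider any teacher with $\mathcal L_{\rm TE}\lesssim\Lambda$. Then $\beta\to1$ and $\sum_lV_l\lesssim\Lambda$. Fix $j\ge J$ with $j\equiv k\pmod 2$. The proof of Lemma 2 applies, because $\theta_l\asymp1$ for each of the finitely many degrees in (B.1). Since $\sum_{l<j}w_{jl}=O(1/d)$, it gives
$$
V_j\ge(c_j^2-o(1))\Lambda.
$$
Summing over any finite set of such degrees, and then enlarging the set, proves the analogue of (4.2).

*The student.* If $\mathcal L_{\rm TE}/\mathcal L^\star\to1$, these lower bounds exhaust the teacher's error. Thus $(1-\beta)^2=o(\Lambda)$, and $V_j/\Lambda\to c_j^2\mathbf 1\{j\ge J\}$ for each fixed $j$.

At $T_\gamma$, we have $\varphi_j=1-O(d^{-3\alpha})$ for all $j\le\gamma$ with the parity of $k$. For $j>\gamma$, we have $\sigma_j^2\lesssim1/N_{\gamma+1}$, so $\varphi_j\lesssim(\log d)/d$ uniformly. Substituting into (3.1) proves the analogue of (5.1). ∎
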